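# Distributed Model-Based Diffusion: Finite Horizon Contraction from One Inequality

Claude

*Autonomous unpublished manuscript*

*Distributed Model-Based Diffusion lets a team of agents minimize a shared nonconvex cost by sampling, with each agent holding only delayed copies of its peers' decisions. Golembeski, Gibson, Gross, Kousik, and Mazumdar bounded its finite-horizon RMS error through separate analyses of contraction, latency, and escape from a convex region. We show that all three are one inequality, evaluated at three points. The resulting proof uses no convergence theorem for gradient descent. It recovers their bound, improves its constants, and gives a contraction condition that does not involve the step size.*

## 1 Introduction

Sampling-based optimizers suit robot planning because they need only evaluations of the cost. Model-Based Diffusion (MBD) [2] is one such method, and Distributed Model-Based Diffusion (DMBD) [1,3] divides its work among agents. A guarantee for DMBD must account for sampling error, smoothing bias, and stale messages together.

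Golembeski et al. [1, Thm. 3.6] gave such a guarantee, and we know of no other proof of it. They first quote a contraction theorem for gradient descent. They transfer it from a moving best response to the joint minimizer by a chain of triangle inequalities, and control latency with a separate gradient estimate. They then bound the probability of leaving the convex region.

We instead write each update as a matrix-weighted average of the iterate and its smoothed best response, plus noise. An average can be compared directly with any reference point, so no transfer is needed. Our contributions are:

- A proof of [1, Thm. 3.6] from one inequality (Lemma 3.1). Centered at the iterate, it bounds latency. Centered at the minimizer, it bounds error. Centered at the smoothed best response, it bounds escape.
- Smaller constants from the same proof, with a contraction factor that is attained on a quadratic example.
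- A supplement, not needed for the main proof, that gives the same bound for a conditional RMS error with an explicit success probability (Sec. 4).

## 2 Background and Related Work

There are $M$ agents, and agent $m$ controls the block $x_m\in\mathbb R^{d_m}$ of a vector $x$. We write $x_{-m}$ for the remaining blocks. All agents minimize the same cost $J(x)=J(x_m,x_{-m})$.

**2.1 Single-Agent Model-Based Diffusion.** Fix a temperature $\lambda>0$ and positive noise levels $\sigma^{(N)},\dots,\sigma^{(0)}$. Steps run from $i=N$ down to $1$. At the point $x$, MBD draws $n_s$ independent samples from $\mathcal N(x,(\sigma^{(i)})^2I)$ and forms their mean $\bar Y$ with weights proportional to $e^{-J/\lambda}$. The vector $\kappa^{(i)}(x-\bar Y)$ serves as a gradient estimate for a smoothed cost. The scale is $\kappa=\lambda/\sigma^2$ in [4] and $\kappa=1+\sigma^{-2}$ in [1]. Our proof applies to either.

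**2.2 Related Methods.** Yi et al. [4] analyze the smoothed landscape for one agent, and [1] takes its constants from that work. Other single-agent analyses use preconditioned gradient descent [5] or a low-temperature limit [6]. Maximum-norm contraction under delay is classical [7], and Lei et al. [8] apply it to inexact stochastic best responses.

Writing a gradient as an averaged Hessian times a displacement is also classical; see Polyak [9, Sec. 1.4]. We keep three elementary devices from [1]: summing steps over the delay window, Minkowski's inequality, and Markov's inequality for escape. Our addition is the use of the averaged Hessian with a free reference point, which supplies the input to all three.

**2.3 Distributed Model-Based Diffusion.** At step $i$, agent $m$ holds its own block $x_m^{(i)}$ and an estimate $\hat x_{m,j}^{(i)}$ of each other block. It computes the MBD estimate $\widehat{\nabla G}_m^{(i)}$ for the cost $J(\cdot,\hat x_{m,-m}^{(i)})$ at $x_m^{(i)}$, and then broadcasts

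$$x_m^{(i-1)}=x_m^{(i)}-\eta^{(i)}\widehat{\nabla G}_m^{(i)}.\tag{1}$$

Its Gaussian perturbations are independent of the past and of the other agents' perturbations.

## 3 Convergence Analysis

We first recall the setting of [1] (Sec. 3.1). We then prove the stepwise inequality (Sec. 3.2) and deduce the main result, Theorem 3.2 (Sec. 3.3).

**3.1 Assumptions, Definitions, and Setup.** Vector norms are Euclidean unless marked otherwise, and $t_+:=\max(t,0)$.

*3.1.1 The Multi-Agent System.*

**Assumption 1** (Cost)**.** *$J$ has a unique minimizer $x^\star$, a smooth convex core, and a Gibbs density $p_0\propto e^{-J/\lambda}$ with subgaussian tails.*

**Assumption 2** (Coupling)**.** *There are $C_{mj}\ge0$ such that the best responses $B_m(v_{-m}):=\arg\min_zJ(z,v_{-m})$ satisfy*

$$\|B_m(v_{-m})-x_m^\star\|\le\sum_{j\ne m}C_{mj}\|v_j-x_j^\star\|\quad\text{for all }v.$$

**Assumption 3** (Latency)**.** *Each $\hat x_{m,j}^{(i)}$ equals $x_j^{(k)}$ for some possibly random $k$ with $i\le k\le\min(N,i+\tau_{\max})$.*

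*3.1.2 The Smoothed Landscape.* With the peers fixed at $v$, agent $m$'s smoothed cost is

$$G_m^{(i)}(\cdot\,;v):=-\lambda\log\Big(e^{-J(\cdot,v)/\lambda}*\mathcal N\big(0,(\sigma^{(i)})^2I\big)\Big).$$

It is infinitely differentiable even when $J$ is not, because $e^{-J/\lambda}$ is bounded and positive.

**Definition 1** (Landscape constants)**.** *The smoothed best response $b_m^{(i)}(v)$, taken measurable in $v$, minimizes $G_m^{(i)}(\cdot\,;v)$ on the closed ball $\mathcal R_m^{(i)}(v)$ of radius $R_m^{(i)}>0$ centered at it. The symbols $a,\beta,\psi,\nu$ denote bounds, uniform in $v$, on the following quantities.*

- *Curvature: $0\prec a_m^{(i)}I\preceq\nabla^2G_m^{(i)}\preceq\beta_m^{(i)}I$ on the ball.*
- *Smoothing bias: $\|b_m^{(i)}(v)-B_m(v)\|\le\psi_m^{(i)}$.*
- *Sampling error: $\mathbb E\|\widehat{\nabla G}_m^{(i)}-\nabla G_m^{(i)}\|^2\le\nu_m^{(i)}$ at each point of the ball.*

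These are the constants in which [1] states its last two assumptions and its theorem. That paper imports them from [4], which is its only use of the core and tail conditions. We prove the theorem for every valid choice of the constants, so no particular values enter the argument. Section 3.4 records where values come from.

Along a run, $b_m^{(i)}$, $\mathcal R_m^{(i)}$, and $G_m^{(i)}$ are evaluated at $v=\hat x_{m,-m}^{(i)}$.

**Assumption 4** (Initial condition)**.** *$x_m^{(N)}\in\mathcal R_m^{(N)}$ for every $m$.*

**Assumption 5** (Step sizes)**.** *With $q_m^{(i)}:=(1-\eta^{(i)}a_m^{(i)})^{1/2}$,*

$$0<\eta^{(i)}\beta_m^{(i)}<1,\qquad q_m^{(i)}R_m^{(i)}<R_m^{(i-1)}.$$

This is the step-size range [1, Eq. (10)], rearranged.

**Definition 2** (In-basin event, error, and drift)**.** *Let $\epsilon^{(i)}$ be the event that $x_m^{(k)}\in\mathcal R_m^{(k)}$ for all $m$ and all $k\ge i$. Put $p_b:=\mathbb P(\epsilon^{(0)})$ and*

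$$\|X\|_\epsilon:=\big(\mathbb E[\|X\|^2\mathbf 1_{\epsilon^{(0)}}]\big)^{1/2},\qquad r_m^{(i)}:=\|x_m^{(i)}-x_m^\star\|_\epsilon,$$

$$\Delta_m^{(i)}:=\|b_m^{(i)}-b_m^{(i-1)}\|,\qquad\delta_m^{(i)}:=\big(\mathbb E[(\Delta_m^{(i)})^2\mid\epsilon^{(i)}]\big)^{1/2}.$$

*Set $\delta_m^{(i)}:=0$ if $\epsilon^{(i)}$ has probability zero.*

In [1], the RMS bound is said to hold with probability at least $p_b$, although both of its sides are deterministic. The proof there derives the bound on $\epsilon^{(0)}$ and uses the drift conditionally on $\epsilon^{(i)}$. Definition 2 makes both conventions explicit. Sections 3.4 and 4 treat the unrestricted and conditional readings of the error.

Finally, let $\zeta_m^{(i)}:=\widehat{\nabla G}_m^{(i)}-\nabla G_m^{(i)}(x_m^{(i)})$. The event $\epsilon^{(i)}$ is determined before the samples of step $i$ are drawn, so

$$\mathbb E\big[\|\zeta_m^{(i)}\|^2\mathbf 1_{\epsilon^{(i)}}\big]\le\nu_m^{(i)}\,\mathbb P(\epsilon^{(i)}).\tag{2}$$

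**3.2 Proving the Stepwise Inequality.** In this subsection we fix $m$ and $i$, drop both indices, and write $x^+$ for $x_m^{(i-1)}$.

**Lemma 3.1** (Averaging inequality)**.** *If $x\in\mathcal R$, then for every $z\in\mathbb R^{d_m}$,*

$$\|x^+-z\|\le q^2\|x-z\|+\eta\beta\|b-z\|+\eta\|\zeta\|.\tag{3}$$

*Proof.* Since $\nabla G(b)=0$, we have $\nabla G(x)=H(x-b)$ with $H:=\int_0^1\nabla^2G(b+t(x-b))\,dt$. Thus Eq. (1) reads

$$x^+-z=(I-\eta H)(x-z)+\eta H(b-z)-\eta\zeta.$$

The segment from $b$ to $x$ lies in $\mathcal R$, so $aI\preceq H\preceq\beta I$. As $\eta\beta<1$, the two matrices have operator norms at most $1-\eta a=q^2$ and $\eta\beta$. □

**3.3 Bounding the Error Dynamics.** The theorem involves the following quantities from [1, Eqs. (19), (20), (22), (33)]:

$$A_{mm}^{(i)}:=q_m^{(i)},\qquad A_{mj}^{(i)}:=(1+q_m^{(i)})C_{mj}\ \ (j\ne m),\qquad\rho^{(i)}:=\|A^{(i)}\|_\infty,\tag{4}$$

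$$D_m^{(i)}:=(1+q_m^{(i)})\Big(\psi_m^{(i)}+\sum_{j\ne m}C_{mj}l_j^{(i)}\Big)+\eta^{(i)}\sqrt{\nu_m^{(i)}},\tag{5}$$

$$l_j^{(i)}:=\sum_{k=i+1}^{\min(N,i+\tau_{\max})}\eta^{(k)}\sqrt{2(\beta_j^{(k)}R_j^{(k)})^2+2\nu_j^{(k)}},\tag{6}$$

$$p_m^{(i)}:=\left(\frac{\eta^{(i)}\sqrt{\nu_m^{(i)}}+\delta_m^{(i)}}{R_m^{(i-1)}-q_m^{(i)}R_m^{(i)}}\right)^2.\tag{7}$$

**Theorem 3.2** (Finite-horizon RMS error bound; [1, Thm. 3.6])**.** *Under Assumptions 1–5, all iterates stay in their convex balls with probability*

$$p_b\ge\prod_{i=1}^N\Big(1-\sum_{m=1}^Mp_m^{(i)}\Big)_+,\tag{8}$$

*and the RMS error on this event satisfies*

$$\|r^{(0)}\|_\infty\le\|r^{(N)}\|_\infty\prod_{i=1}^N\rho^{(i)}+\sum_{j=1}^N\|D^{(j)}\|_\infty\prod_{k=1}^{j-1}\rho^{(k)}.\tag{9}$$

*Both bounds remain true when the coefficients $q_m^{(i)}$ and $1+q_m^{(i)}$ in Eqs. (4), (5), and (7) are replaced by the smaller numbers $(q_m^{(i)})^2$ and $\eta^{(i)}\beta_m^{(i)}$, respectively.*

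*Proof.* On $\epsilon^{(0)}$, Eq. (3) holds at every step. The seminorm $\|\cdot\|_\epsilon$ satisfies Minkowski's inequality and $\|1\|_\epsilon\le1$, and Eq. (2) gives $\|\zeta_m^{(i)}\|_\epsilon^2\le\nu_m^{(i)}$. We make three choices of $z$.

*(a) Latency: $z$ is the iterate.* Equation (3) gives

$$\|x_j^{(k-1)}-x_j^{(k)}\|\le\eta^{(k)}\big(\beta_j^{(k)}R_j^{(k)}+\|\zeta_j^{(k)}\|\big).$$

By Asm. 3, $\|\hat x_{m,j}^{(i)}-x_j^{(i)}\|$ is at most the sum of these step lengths over the range in Eq. (6). Since $s+t\le\sqrt{2s^2+2t^2}$, we get $\|\hat x_{m,j}^{(i)}-x_j^{(i)}\|_\epsilon\le l_j^{(i)}$. The definition of $\psi$ and Asm. 2 then give

$$\|b_m^{(i)}-x_m^\star\|_\epsilon\le\psi_m^{(i)}+\sum_{j\ne m}C_{mj}\big(r_j^{(i)}+l_j^{(i)}\big).\tag{10}$$

*(b) Error: $z=x_m^\star$.* Equation (3) gives

$$r_m^{(i-1)}\le(q_m^{(i)})^2r_m^{(i)}+\eta^{(i)}\beta_m^{(i)}\|b_m^{(i)}-x_m^\star\|_\epsilon+\eta^{(i)}\sqrt{\nu_m^{(i)}}.$$

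By Eq. (10), $r^{(i-1)}\le A^{(i)}r^{(i)}+D^{(i)}$ entrywise, with either set of coefficients. Taking maximum norms and iterating proves Eq. (9).

*(c) Escape: $z=b_m^{(i)}$.* On $\epsilon^{(i)}$, Eq. (3) and the definition of $\Delta$ give

$$\|x_m^{(i-1)}-b_m^{(i-1)}\|\le(q_m^{(i)})^2R_m^{(i)}+\big(\eta^{(i)}\|\zeta_m^{(i)}\|+\Delta_m^{(i)}\big).\tag{11}$$

Agent $m$ can therefore escape only if the last bracket exceeds the denominator in Eq. (7). Given $\epsilon^{(i)}$, the RMS of that bracket is at most the numerator, by Eq. (2). Markov's inequality for its square and a union bound over $m$ yield

$$\mathbb P(\epsilon^{(i-1)})\ge\mathbb P(\epsilon^{(i)})\Big(1-\sum_mp_m^{(i)}\Big)_+.$$

Since $\mathbb P(\epsilon^{(N)})=1$, Eq. (8) follows. □

The factors in Eq. (8) agree with those obtained from [1, Eqs. (32), (33)] whenever the latter are nonnegative, as a product bound requires. The smaller coefficients also weaken the contraction condition of [1, Cor. 3.6.1].

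**Corollary 3.2.1** (Contraction condition)**.** *Suppose that $\beta_m^{(i)}\sum_{j\ne m}C_{mj}<a_m^{(i)}$ and $\|D^{(i)}\|_\infty\le\bar D$ for all $m$ and all $i\ge1$. Then*

$$\bar\rho:=\max_{i\ge1,\,m}\Big(1-\eta^{(i)}\Big(a_m^{(i)}-\beta_m^{(i)}\sum_{j\ne m}C_{mj}\Big)\Big)<1,$$

$$\|r^{(0)}\|_\infty\le\bar\rho^N\|r^{(N)}\|_\infty+\frac{1-\bar\rho^N}{1-\bar\rho}\bar D.$$

*Proof.* With the smaller coefficients, $\rho^{(i)}\le\bar\rho$. Sum the geometric series in Eq. (9). □

The condition in [1] is $\sum_{j\ne m}C_{mj}<\eta a/(1+q)^2$. It implies ours, and its right side vanishes with the step size.

The factor $\bar\rho$ can be attained. Take $J=\frac12(x_1^2+x_2^2)-cx_1x_2$ with $0\le c<1$ and fixed $\sigma,\eta$. Then $a=\beta=\lambda/(\lambda+\sigma^2)$, $\psi=0$, and $C_{12}=C_{21}=c$. With exact gradients, no delay, and $x_1=x_2$, each step multiplies the error by exactly $1-\eta a(1-c)$.

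**3.4 Theory Limitations.** As in [1], applying the theorem to a given cost requires values for the constants of Definition 1, uniformly in the peers' actions. The single-agent results of [4] provide them as follows.

Suppose a slice $J(\cdot,v)$ is $\alpha_0$-strongly convex and $\beta_0$-smooth within distance $D_0$ of its minimizer. Suppose also that its Gibbs mass beyond each distance $s\ge D_0$ is at most $e^{-s^2/2\tau_0^2}$. Under additional quantitative conditions on these parameters, [4, Thm. 4.3] gives curvature at least $C_\alpha\lambda/(\sigma^2+\lambda/\alpha_0)$ within distance

$$C_ED_0\sqrt{1+\sigma^2\min(\beta_0/\lambda,\tau_0^{-2})}$$

of that minimizer, where $C_\alpha$ and $C_E$ are parameters of the cited theorem. When the smoothed minimizer lies in the core, [4, Thm. 4.4] gives a value of $\psi$. Subtracting $\psi$ from the displayed radius gives a valid $R$ if the difference is positive. The value of $\nu$ used in [1, Eq. (21)] is also taken from [4]. We do not rederive these values.

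The constants describe only the balls, so the indicator in Definition 2 cannot simply be deleted. For example, take one agent with $J(x)=x^2/2$, $\lambda=\eta=R=n_s=1$, $x^{(N)}=0$, and $\sigma^{(i)}\in[1,2]$. For either scale $\kappa$, the values $a=1/5$, $\beta=1/2$, $\psi=0$, and $\nu=7$ are valid. The right side of Eq. (9) is then below $26$ for every $N$. With one sample, however, the iterates form a Gaussian random walk. It has $p_b>0$, and its unrestricted RMS error is at least $\sqrt N/2$.

## 4 Supplement: A Conditional Bound

The proof of the main theorem is complete. One may also ask for the RMS error conditional on success. Dividing Eq. (9) by $\sqrt{p_b}$ gives such a bound conditional on $\epsilon^{(0)}$. Here we remove that factor by passing to a smaller event, whose probability can be computed in advance.

Define

$$u_m^{(N)}:=\big(\mathbb E\|x_m^{(N)}-x_m^\star\|^2\big)^{1/2},\qquad u^{(i-1)}:=A^{(i)}u^{(i)}+D^{(i)},$$

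$$w_m^{(i)}:=\psi_m^{(i)}+\sum_{j\ne m}C_{mj}\big(u_j^{(i)}+l_j^{(i)}\big).$$

Let $\bar p_m^{(i)}$ be Eq. (7) with $w_m^{(i)}+w_m^{(i-1)}$ in place of $\delta_m^{(i)}$. This is the worst-case drift of [1, Eq. (36)], evaluated along the error recursion. Put

$$\bar p_b:=\prod_{i,m}(1-\bar p_m^{(i)})_+\ \ge\ \prod_i\Big(1-\sum_m\bar p_m^{(i)}\Big)_+.$$

**Proposition 4.1** (Conditional RMS bound)**.** *Under Assumptions 1–5, suppose that the initial blocks are independent and square integrable, and that $\bar p_b>0$. Adjoin a uniform variable $V$ on $[0,1]$, independent of the run. There is an event $E\subseteq\epsilon^{(0)}$ with $\mathbb P(E)=\bar p_b$ such that*

$$\big(\mathbb E[\|x_m^{(i)}-x_m^\star\|^2\mid E]\big)^{1/2}\le u_m^{(i)}\quad\text{for all }m,i.$$

*In particular, the final RMS error given $E$ obeys Eq. (9) with initial error $u^{(N)}$.*

The proof treats one variable at a time, as in the usual proof of Harris's correlation inequality [10].

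*Proof.* List the variables $\|x_m^{(N)}-x_m^\star\|^2$, followed by $\|\zeta_m^{(i)}\|^2\mathbf 1_{\epsilon^{(i)}}$ in order of decreasing $i$, as $S=(S_1,\dots,S_K)$. List the corresponding numbers $(u_m^{(N)})^2$ and $\nu_m^{(i)}$ as $s=(s_1,\dots,s_K)$. Write $\mathbb E_k$ for expectation given $S_1,\dots,S_k$. Independence of the initial blocks and of the perturbations gives $\mathbb E_{k-1}S_k\le s_k$.

Regard $u$, $w$, $\bar p_m^{(i)}$, and $\Phi:=\bar p_b$ as functions of $s\in[0,\infty)^K$. Each $(\bar p_m^{(i)})^{1/2}$ is a nonnegative combination of $1$ and terms $\sqrt{c+s_k}$ with $c\ge0$. Geometric means are concave, so $\bar p_m^{(i)}$ is concave and nondecreasing in each coordinate. Products of nonnegative, nonincreasing, convex functions of one variable retain those properties. Hence $\Phi$ is convex and nonincreasing in each coordinate.

Next, $\Phi(S)>0$ implies $\epsilon^{(0)}$. To see this, fix an outcome in $\epsilon^{(i)}$. Steps (a) and (b) above, applied to this single outcome, give $\|b_m^{(k)}-x_m^\star\|\le w_m^{(k)}(S)$ for $k\ge i-1$. Thus $\Delta_m^{(i)}\le w_m^{(i)}(S)+w_m^{(i-1)}(S)$. If $\bar p_m^{(i)}(S)<1$ for all $m$, Eq. (11) places the outcome in $\epsilon^{(i-1)}$. Induction from $i=N$ proves the claim.

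Put $\Phi_k:=\Phi(S_1,\dots,S_k,s_{k+1},\dots,s_K)$. Jensen's inequality and monotonicity give $\mathbb E_{k-1}\Phi_k\ge\Phi_{k-1}$. Define

$$\theta_k:=\frac{\Phi_k}{\mathbb E_{k-1}\Phi_k},\qquad W:=\theta_1\cdots\theta_K,$$

with $\theta_k:=1$ when the denominator vanishes. Then $\mathbb E_{k-1}\theta_k=1$ and $\Phi_{k-1}\theta_k\le\Phi_k$. Consequently $\mathbb EW=1$ and $\bar p_bW\le\Phi(S)\le1$.

The event $E:=\{V<\bar p_bW\}$ therefore has probability $\bar p_b$ and lies in $\epsilon^{(0)}$, up to a null set that we discard. Conditioning on $E$ reweights the run by $W$. Given the earlier variables, $\theta_k$ is a nonincreasing function of $S_k$, so its conditional covariance with $S_k$ is nonpositive. Hence

$$\mathbb E[S_k\mid E]=\mathbb E\big[\theta_1\cdots\theta_{k-1}\,\mathbb E_{k-1}[\theta_kS_k]\big]\le s_k.$$

Steps (a) and (b) now apply with the $L^2(\mathbb P(\cdot\mid E))$ norm in place of $\|\cdot\|_\epsilon$, which proves the bound. □

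## 5 Conclusion

Inside its convex ball, a DMBD agent moves to a matrix-weighted average of its iterate and its smoothed best response, up to sampling error. Comparing this average with three points gives the latency bound, the error recursion, and the escape probability. This proves the finite-horizon theorem of [1] with smaller constants. It also shows that the error contracts to a noise floor whenever each agent's total coupling is below the inverse condition number of its smoothed cost.
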